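# Limits of the dual approach for two-stage robust nonlinear optimization

Claude

*Autonomous unpublished manuscript*

By dualizing twice, de Ruiter, Zhen and den Hertog turn a two-stage robust convex problem into an equivalent two-stage robust linear problem with fixed recourse. They need a polyhedral uncertainty set, fixed recourse, and linear dependence on the uncertain parameters. We ask whether a different reformulation could remove one of these assumptions.

We show that none of them can be dropped, already for second-order cone recourse. Fix an integer $D\ge3$, and allow linear reformulations with fixed recourse, of any size, whose sets are described by semidefinite constraints and arbitrary closed convex cones of dimension at most $D$. For every compact convex semialgebraic uncertainty set that is not a polytope, we construct a model with right-hand-side uncertainty whose worst-case cost function has no such reformulation. The same happens for one parameter in an interval if it enters one concave quadratic term or one recourse coefficient. For reformulations with semidefinite, exponential and power cones, a single recourse problem yields a characterization: the resulting model over a compact convex set has an exact reformulation if and only if the set is a polytope. Finally, for our right-hand-side model over a disc, the smallest reformulation with second-order cones and error $\varepsilon$ has size $\Theta(\log(1/\varepsilon))$. The dual approach, applied to a polyhedral approximation of the disc, attains this order.

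*Key words:* adjustable robust optimization, second-order cone recourse, exact reformulations, semidefinite representability, lower bounds.

## 1. Introduction

In two-stage robust optimization, some decisions are taken after the uncertain parameters have been observed (Ben-Tal et al., 2004). The main solution techniques require these decisions to enter linearly and with known coefficients. Extending Bertsimas and de Ruiter (2016), de Ruiter et al. (2023) showed that convex recourse can be brought into this form without loss. Their *consecutive dualization* moves the nonlinear functions into a new uncertainty set, and turns the inequalities of the old uncertainty set into adjustable variables. In §2.5 of their preprint they explain why the procedure breaks down for ellipsoids, for uncertain recourse coefficients, and for nonlinear dependence on the parameters. This leaves open whether another exact reformulation exists in these cases.

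The static theory suggests that it might. An uncertain second-order cone constraint over an ellipsoid has an exact semidefinite counterpart (Ben-Tal and Nemirovski, 1998; Hildebrand, 2011). So does a polynomial inequality whose parameter ranges over a curve (Scheiderer, 2018b). For adjustable nonlinear models over ellipsoids, semidefinite formulations are available once a decision rule is imposed (Boni and Ben-Tal, 2008; Dizon et al., 2026).

The closest negative results come from convex algebraic geometry. Scheiderer (2018a) found the first convex semialgebraic sets without a semidefinite representation. Further examples are separable states (Fawzi, 2021) and copositive cones (Bodirsky et al., 2022; Nishijima, 2026). Fawzi's theorem implies that an uncertain *semidefinite* constraint over a three-dimensional ball can lack a semidefinite counterpart. A separate line of work excludes representations by products of small cones (Fawzi, 2019; Averkov, 2019; Saunderson, 2020). These results do not treat second-order cone recourse over a disc, and they do not identify the uncertainty sets for which a reformulation always exists.

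Our contributions are as follows.

1. We show that polyhedrality is necessary. For each $D$ and each compact convex semialgebraic set other than a polytope, some second-order cone model with right-hand-side uncertainty has no exact linear reformulation with fixed recourse that uses semidefinite constraints and cones of dimension at most $D$ (Theorem 3). Thus no finite list of new cones would suffice. For semidefinite, exponential and power cones, one recourse problem distinguishes polytopes from all other compact convex sets (Theorem 4).

2. We show that, for the same reformulations, fixed recourse and linear dependence on the parameters are needed even with a single scalar parameter (Theorem 2).

3. We determine the order of the size of approximate reformulations with second-order cones, for a model over the disc (Theorem 5).

The proofs use a polynomial that vanishes doubly on the curve $(s^3,s^4,s^5)$ but does not lie in the square of the ideal of that curve. This example goes back to Northcott (1953), and Benoist (2022) used it to obstruct sums of squares in local rings. We let its singular point move, which turns it into an obstruction to semidefinite representations. The singular point lies outside the region that the model sees. Inside that region, adding one square makes the polynomial strictly convex. This is why one curved direction of uncertainty is enough.

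We define reformulations in §2 and prove the obstruction in §3. We apply it to the three assumptions in §4 and treat approximations in §5.

**Notation.** We write $\mathbb S^k_+$ for the positive semidefinite cone of order $k$, SOC for second-order cone, and $e$ for the all-one vector. The three-dimensional SOC is linearly isomorphic to $\mathbb S^2_+$. The support function of $\mathcal U$ is $\sigma(d)=\max_{\zeta\in\mathcal U}d^\top\zeta$. An integer $D\ge3$ is fixed throughout. Standard facts on semialgebraic functions are from Bochnak et al. (1998).

## 2. Linear reformulations

### 2.1. Framework

Let $\mathcal U$ be nonempty, compact and convex, and let $\mathcal X$ be a polyhedron. An *SOC model* assigns to each here-and-now decision $x\in\mathcal X$ the worst-case cost

$$
\Phi(x)=\sup_{\zeta\in\mathcal U}R\big(b(\zeta)-A(\zeta)x\big),\qquad R(u)=\inf\{c^\top y: By=u,\ y\in\mathcal Y\}. \tag{1}
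$$

Here $A$ and $b$ are affine in $\zeta$, and $\mathcal Y$ is given by linear and SOC constraints. The model has *right-hand-side uncertainty* if $A$ is constant. We require that, for every $u$, the value $R(u)$ is finite and some feasible $y$ satisfies the SOC constraints strictly. This implies the strong relatively complete recourse assumed by de Ruiter et al. (2023).

**Definition 1 (Lift).** A set has a *$(k,m)$-lift* if it is an affine image of the intersection of an affine subspace with

$$
\mathbb R^l\times\mathbb S^k_+\times\mathcal K_1\times\dots\times\mathcal K_m,
$$

where $l$ is arbitrary and the $\mathcal K_j$ are closed convex cones of dimension at most $D$. The lift is *standard* if each $\mathcal K_j$ is a half-line or a three-dimensional second-order, exponential or power cone. It is an *SOC lift* if $k=0$ and only half-lines and three-dimensional SOCs occur.

Affine images and preimages preserve $(k,m)$. Under products and intersections these pairs add.

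**Definition 2 (Linear reformulation).** A *linear reformulation of order $D$* is a function

$$
\widetilde\Phi(x)=\inf_{\tau,x'}\Big\{\tau:\ \xi=(x,\tau,x')\in\mathcal Z,\quad \forall v\in\mathcal V\ \exists\lambda:\ H(v)\xi+W\lambda\ge h(v)\Big\}, \tag{2}
$$

where $H$ and $h$ are affine, $W$ is a constant matrix, and $\mathcal Z$ and $\mathcal V\neq\emptyset$ have lifts. It is *standard* or *SOC* if both lifts are. It has *error $\varepsilon$* for $\Phi$ if $|\widetilde\Phi-\Phi|\le\varepsilon$ on $\mathcal X$, and it is *exact* if this holds with $\varepsilon=0$.

We ask for agreement at every $x$, so that the reformulation stays valid when first-stage costs or constraints are added. There is no restriction on its size, on its real coefficients, or on the time needed to find it.

Consecutive dualization gives an exact reformulation in this sense. We recall its form for (1).

**Proposition 1 (de Ruiter et al., 2023).** *If $\mathcal U$ is a projection of a polyhedron $\{\zeta\in\mathbb R^n:G\zeta\le g\}$ with $n'$ inequalities, then (1) has an exact SOC reformulation with $n'+2n+1$ rows, in which $\mathcal V$ and $\mathcal Z$ do not depend on $\mathcal U$.*

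Indeed, $R(u)=\sup_{(v,z)\in\mathcal V}(v^\top u-z)$, where $\mathcal V$ is the epigraph of the conjugate $R^*$. This set has an SOC lift by Lemma 1 below. One then exchanges the two suprema and dualizes the linear program in $\zeta$.

### 2.2. From reformulations to factorizations

A *kernel* is a real function on a product $P\times Q$. It has rank at most $D$ if it equals $a(p)^\top b(q)$ for maps $a,b$ into $\mathbb R^D$. We say that a kernel $S$ has *type $(k,m)$* if

$$
S(p,q)=\operatorname{tr}\big(M(p)N(q)\big)+\sum_{j=1}^m S_j(p,q), \tag{3}
$$

where $M,N$ take values in $\mathbb S^k_+$ and each $S_j$ is nonnegative and has rank at most $D$. No continuity is assumed. The next lemma is the usual link between lifts and factorizations (Gouveia et al., 2013).

**Lemma 1.** *Let $\mathcal T\ne\emptyset$ have a $(k,m)$-lift, and let $\mathcal T^+$ be the cone of affine functions that are nonnegative on $\mathcal T$. Then $\mathcal T^+$ has a $(k,m+1)$-lift, and the kernel $(t,\ell)\mapsto\ell(t)$ on $\mathcal T\times\mathcal T^+$ has type $(k,m+1)$. For an SOC lift, both conclusions use only half-lines and three-dimensional SOCs.*

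*Proof.* Write $\mathcal T=\Pi(L\cap\mathcal K)$ as in Definition 1. Replace $\mathcal K$ by its smallest face containing $L\cap\mathcal K$, and work in the span of that face. The face is a product of faces of the factors, and $L$ now meets its interior. By conic duality, $\ell\in\mathcal T^+$ if and only if there are $z^*\in\mathcal K^*$ and $z_0\ge0$ with

$$
\ell(\Pi z)=\langle z^*,z\rangle+z_0\qquad\text{for all }z\in L.
$$

These are linear equations in $(\ell,z^*,z_0)$, which gives the lift. Choosing one $z\in L\cap\mathcal K$ above each $t$, and one $(z^*,z_0)$ for each $\ell$, gives (3). □

**Lemma 2.** *The set $\mathcal E$ of pairs $(x,\tau)$ that are feasible in (2) for some $x'$ has a lift. If (2) has $r$ rows, and $\mathcal V$ and $\mathcal Z$ have SOC lifts with $m$ cones in total, then $\mathcal E$ has an SOC lift with at most $2^r(m+1)$ cones.*

*Proof.* By Farkas' lemma, $\lambda$ exists if and only if $\omega^\top(H(v)\xi-h(v))\ge0$ for every extreme ray $\omega$ of $\{\omega\ge0:W^\top\omega=0\}$. These rays are determined by their supports, so there are fewer than $2^r$ of them. Each ray requires an affine function of $v$, with coefficients affine in $\xi$, to belong to $\mathcal V^+$. Apply Lemma 1, intersect with $\mathcal Z$, and project. □

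**Lemma 3.** *A pointwise limit of a uniformly bounded sequence of kernels of type $(k,m)$ has type $(k,m)$. Moreover, a bounded continuous kernel on a product of two subsets of Euclidean spaces has type $(k,m)$ if its restriction to a product of dense subsets does.*

*Proof.* See Appendix A. □

## 3. A cost function without a linear reformulation

### 3.1. The recourse problem

We identify $x\in\mathbb R^{n_x}$, where $n_x=\binom{5D+3}{3}$, with a polynomial $x(w)$ of degree at most $5D$ in $w=(w_1,w_2,w_3)$. An identity between polynomials is then a system of linear equations. Put $I=[-1,1]^3$ and

$$
\mathcal L=\{w_i\}\cup\{w_i\pm w_j:i<j\},\qquad \mathcal M=\{1\pm w^\alpha:|\alpha|\le5D-2\}.
$$

Let $\mathcal C$ be the cone of all polynomials

$$
\sum_{\mu\in\mathcal M}\sum_{\ell\in\mathcal L}\mu\cdot\big(y^{\mu\ell}_{11}+2y^{\mu\ell}_{12}\,\ell+y^{\mu\ell}_{22}\,\ell^2\big),\qquad y^{\mu\ell}\in\mathbb S^2_+ .
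$$

Our recourse problem is

$$
\rho(x)=\inf\{y_0\in\mathbb R:\ x+y_0\in\mathcal C\}. \tag{4}
$$

It is an SOC program with integer data and $O(D^3)$ variables and cones. Members of $\mathcal C$ are nonnegative on $I$, so $\rho(x)\ge-\min_I x$. In particular $\rho(0)=0$. The next lemma shows that equality holds near the quadratic form

$$
x^\circ=w_1^2+48w_2^2-60w_2w_3+75w_3^2 .
$$

**Lemma 4.** *Problem (4) is strictly feasible for every $x$. There is a full-dimensional box $\mathcal X_0$ centered at $x^\circ$ such that every $x\in\mathcal X_0$ is convex on $I$ and satisfies*

$$
\rho(x-a)=\max_{w\in I}\{a(w)-x(w)\}\qquad\text{for every affine function }a. \tag{5}
$$

*Proof.* The convex cone $\mathcal C+\mathbb R$ contains $\pm w^\alpha$ for $|\alpha|\le5D-2$, and hence contains $-\ell^2$. It therefore contains $\pm w^\alpha\ell^2=(1\pm w^\alpha)\ell^2-\ell^2$. Since the $\ell^2$ span the quadratic forms, $\mathcal C+\mathbb R=\mathbb R^{n_x}$. For strict feasibility, apply this to $x$ minus the member of $\mathcal C$ in which every $y^{\mu\ell}$ is the identity.

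For $z\in I$, Taylor's formula gives

$$
x(w)=x(z)+\nabla x(z)^\top(w-z)+(w-z)^\top E(w)(w-z),
$$

$$
E(w)=\int_0^1(1-t)\,\nabla^2x\big(z+t(w-z)\big)\,dt=E^\circ+\sum_{|\alpha|\le5D-2}E_\alpha w^\alpha .
$$

Here $E^\circ$ is the matrix of $x^\circ$, and $E_\alpha\to0$ as $x\to x^\circ$, uniformly in $z\in I$. If $J$ is the number of indices $\alpha$, then

$$
E(w)=\sum_\alpha\sum_\pm(1\pm w^\alpha)\Big(\frac{E^\circ}{2J}\pm\frac{E_\alpha}{2}\Big).
$$

The matrix $E^\circ$ is strictly diagonally dominant with positive diagonal. For a small enough box, so is every matrix in parentheses. The quadratic form of such a matrix is a nonnegative combination of the $\ell^2$ with $\ell\in\mathcal L$. The Taylor remainder is thus a nonnegative combination of terms $\mu(w)(\ell(w)-\ell(z))^2$, and it lies in $\mathcal C$. In particular, $x$ is convex on $I$.

Now let $z$ minimize $x-a$ on $I$. Subtracting $a$ does not change the remainder. By the optimality conditions, $\nabla(x-a)(z)^\top(w-z)$ is a nonnegative combination of the functions $1\pm w_i$, so it also lies in $\mathcal C$. Hence $x-a-(x-a)(z)\in\mathcal C$, which proves (5). □

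All models in §4 lead to the convex function

$$
\Psi(x)=\max_{w\in I}\{w_1^2-x(w)\},\qquad x\in\mathcal X_0. \tag{6}
$$

### 3.2. A family of here-and-now decisions

Consider the polynomial and the curve from Benoist (2022, Lemma 3.5):

$$
f(u)=u_1^5+u_1u_2^3+u_3^3-3u_1^2u_2u_3,\qquad \gamma(s)=(s^3,s^4,s^5).
$$

We have $f(\gamma(s))\equiv0$. By the inequality of arithmetic and geometric means, $f\ge0$ on $\mathbb R^3_+$. Let $Tw=(3w_1,\,4(w_1+w_2),\,5(w_1+w_3))$. The value and the gradient of $f$ vanish at $e$, and

$$
\nabla^2f(e)=\begin{pmatrix}14&-3&-6\\-3&6&-3\\-6&-3&6\end{pmatrix}.
$$

It follows that $\delta^{-2}f(e+\delta Tw)\to x^\circ-w_1^2$ coefficientwise as $\delta\to0$.

A *parameter* $p=(p_0,\pi_2,\pi_3)\in\mathbb R^{2D+1}$ consists of a number and two univariate polynomials of degree less than $D$. Define

$$
\Lambda_p(w)=e+\delta T\big(w_1-p_0,\ w_2-\pi_2(w_1),\ w_3-\pi_3(w_1)\big),
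$$

$$
S(p,w)=\delta^{-2}f(\Lambda_p(w)),\qquad x_p(w)=S(p,w)+w_1^2 .
$$

The map $\Lambda_p$ has a polynomial inverse, and $x_p$ has degree at most $5D$. Fix a small $\delta>0$, and then a small open ball $P$ around $p=0$, such that for all $p\in P$ we have $x_p\in\mathcal X_0$ and $\Lambda_p(I)\subset(0,\infty)^3$. Let $Q$ be the interior of $I$. Then $S$ is bounded and nonnegative on $P\times Q$, and $\Psi(x_p)\le0$.

We call $p\in P$ and $q\in Q$ *incident* if $\Lambda_p(q)=\gamma(s)$ for some $s>0$. In that case $S(p,q)=0$. The first coordinate of this equation determines $s$. Hence the points incident with $p$ are the points of $Q$ on the curve

$$
\Gamma_p(t)=\big(t,\ \pi_2(t)+\eta_2(t-p_0),\ \pi_3(t)+\eta_3(t-p_0)\big),\qquad |t|<1, \tag{7}
$$

where $\eta_2,\eta_3$ are smooth, vanish at $0$, and do not depend on $p$.

### 3.3. The obstruction

**Theorem 1.** *For all $k,m$ there is an $\varepsilon>0$ such that no set $\mathcal E$ with a $(k,m)$-lift satisfies*

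$$
\big|\inf\{\tau:(x,\tau)\in\mathcal E\}-\Psi(x)\big|\le\varepsilon\qquad\text{for all }x\in\mathcal X_0. \tag{8}
$$

*In particular, $\Psi$ has no exact linear reformulation of order $D$.*

Step 2 below is in the spirit of the neighborliness arguments of Averkov (2019) and Saunderson (2020). Step 3 follows Scheiderer (2018a) and Fawzi (2021).

*Proof.* The last statement follows from the first by Lemma 2.

*Step 1: a factorization.* Suppose that (8) holds. The set

$$
\mathcal E'=\big(\mathcal E\cap(\mathcal X_0\times\mathbb R)\big)+\big(\{0\}\times\mathbb R_+\big)
$$

has a $(k,m+2n_x+1)$-lift. It contains $(x_p,2\varepsilon)$ for all $p\in P$. For each $q\in Q$, the affine function $(x,\tau)\mapsto\tau+\varepsilon+x(q)-q_1^2$ is nonnegative on $\mathcal E'$. By Lemma 1,

$$
S+3\varepsilon\ \text{ has type }(k,m+2n_x+2)\text{ on }P\times Q. \tag{9}
$$

If the theorem is false, this holds for arbitrarily small $\varepsilon$. By Lemma 3, $S$ itself then has this type.

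Call nonempty open sets $P'\subseteq P$ and $Q'\subseteq Q$ *linked* if every $q\in Q'$ is incident with some $p\in P'$. A point $q$ near $0$ is incident with the parameter $p_0=q_1$, $\pi_2\equiv q_2$, $\pi_3\equiv q_3$. So $P$ and a small ball around $0$ are linked.

*Step 2: removing the small cones.* Suppose that $S$ has type $(k,j)$ on a linked pair $(P',Q')$, with $j\ge1$. We show that it has type $(k,j-1)$ on another linked pair.

Write the last summand in (3) as $a(p)^\top b(q)$ with $a,b\in\mathbb R^D$. All summands are nonnegative, so it vanishes at incident pairs. Choose a subspace $F\subseteq\mathbb R^D$ of minimal dimension such that $b^{-1}(F)$ is dense in some open ball $Q''\subseteq Q'$. For every proper subspace $F'$ of $F$, the set $b^{-1}(F')$ is then nowhere dense. Let $P''$ consist of the $p\in P'$ for which $\Gamma_p$ meets $Q''$. This set is open, and $(P'',Q'')$ is linked.

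Fix $p\in P''$, and choose distinct $t_1,\dots,t_D$ with $\Gamma_p(t_i)\in Q''$. We can pick points $q^i\in Q''\cap b^{-1}(F)$, arbitrarily close to $\Gamma_p(t_i)$, such that $b(q^1),\dots,b(q^D)$ span $F$. Indeed, while the vectors chosen so far span a proper subspace $F'$, we can choose the next point outside the nowhere dense set $b^{-1}(F')$.

By (7) and Lagrange interpolation, there is a unique parameter $p'$ with $p'_0=p_0$ whose curve passes through $q^1,\dots,q^D$. It tends to $p$ as the $q^i$ tend to $\Gamma_p(t_i)$. Incidence gives $a(p')^\top b(q^i)=0$ for all $i$, so $a(p')\perp F$.

The parameters with $a(p')\perp F$ are therefore dense in $P''$. Hence the last summand vanishes on a product of dense subsets of $P''$ and $Q''$. By Lemma 3, $S$ has type $(k,j-1)$ on $P''\times Q''$. Repeating the argument, we reach a linked pair, again denoted $(P',Q')$, with $Q'$ a ball and

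$$
S(p,q)=\operatorname{tr}\big(M(p)N(q)\big)\qquad\text{on }P'\times Q'. \tag{10}
$$

*Step 3: algebraic squares.* The pairs $(S(p,\cdot),M(p))$ with $p\in P'$ span a finite-dimensional space. Let $p^1,\dots,p^n$ give a basis. For each $q\in Q'$, the system

$$
N\succeq0,\qquad \operatorname{tr}(M(p^i)N)=S(p^i,q),\quad i=1,\dots,n,
$$

is solvable, and every solution satisfies (10) for all $p\in P'$. By semialgebraic choice, we may assume that $N(q)$ is semialgebraic.

On a smaller ball, each entry $\beta(q)$ of $N(q)^{1/2}$ is analytic and satisfies an irreducible polynomial equation in $(q,\beta)$. Let $\Delta(q)$ be the product of the leading coefficients and the discriminants, with respect to $\beta$, of these equations. It is a nonzero polynomial. Shrink the ball to a ball $Q''$ on which $\Delta\ne0$. Each entry can then be continued analytically from $Q''$ along every path in $\{q\in\mathbb C^3:\Delta(q)\ne0\}$.

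For each $p\in P'$, the entries $g_i(q)$ of $M(p)^{1/2}N(q)^{1/2}$ have the same continuation property, and

$$
S(p,q)=\sum_i g_i(q)^2\qquad\text{on }Q''. \tag{11}
$$

Note that $\Delta$ does not depend on $p$.

*Step 4: continuation to the singular point.* The map $p\mapsto\Lambda_p^{-1}(0)$ is a polynomial map from $\mathbb R^{2D+1}$ onto $\mathbb R^3$. Hence $\Delta(\Lambda_p^{-1}(0))$ is a nonzero polynomial in $p$. The $p\in P'$ whose curve meets $Q''$ form a nonempty open set. We can therefore fix such a $p$ with $\Delta(\Lambda_p^{-1}(0))\ne0$.

Put $z(s)=\Lambda_p^{-1}(\gamma(s))$, and choose $s_0>0$ with $z(s_0)\in Q''$. For real $s$ near $s_0$ we have $S(p,z(s))=0$, so (11) forces $g_i(z(s))=0$ for all $i$.

The polynomial $\Delta(z(s))$ is nonzero at $s_0$ and at $0$. Take a path from $s_0$ to $0$ in $\mathbb C$ that avoids its finitely many zeros, and continue the $g_i$ along the image of this path under $z$. Both (11) and the identities $g_i(z(s))\equiv0$ persist. At the endpoint, the functions $G_i=\delta\,g_i\circ\Lambda_p^{-1}$ are holomorphic near $0\in\mathbb C^3$ and satisfy

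$$
f=\sum_iG_i^2,\qquad G_i(s^3,s^4,s^5)\equiv0 .
$$

Monomials of degree at least two contribute only to the powers $s^6$ and higher. The coefficients of $1,s^3,s^4,s^5$ thus show that $G_i$ has no constant or linear term. Hence $\sum_iG_i^2$ has no term of degree below four. But $f$ contains the term $u_3^3$, a contradiction. □

## 4. Necessity of the structural assumptions

### 4.1. Linearity in the parameter and fixed recourse

**Theorem 2.** *Let $\mathcal X=\mathcal X_0$. Neither of the worst-case cost functions*

$$
\sup_{\zeta\in[-1,1]}\big\{\rho(x-2\zeta w_1)-\zeta^2\big\},\qquad
\sup_{\zeta\in[-1,1]}\ \inf_{s,s'}\big\{\rho(x-2\zeta w_1)-s':\ s=\zeta,\ s'=\zeta s\big\}
$$

*has an exact linear reformulation of order $D$.*

*Proof.* By (5), both are equal to $\max_{w\in I}\max_{|\zeta|\le1}\{2\zeta w_1-\zeta^2-x(w)\}=\Psi(x)$. Apply Theorem 1. □

The first model leaves the format (1) only through one concave term. The second leaves it only through one uncertain recourse coefficient.

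### 4.2. Polyhedrality under right-hand-side uncertainty

We call a set or function *definable* if it is definable, with real parameters, in the real field with exponentiation. This covers all semialgebraic sets and all sets with a standard lift. The structure is o-minimal (Wilkie, 1996). Consequently, for each definable function on $\mathbb R^n$ there are finitely many connected open sets, with dense union, on which it is $C^2$ (van den Dries, 1998, Chapter 7).

**Lemma 5.** *If $\sigma$ is definable and $\mathcal U$ is not a polytope, then there are $d_0,d_1$ such that $\psi(t)=\sigma(d_0+td_1)$ is $C^2$ near $0$ and $\psi''(0)>0$.*

*Proof.* Otherwise the positive semidefinite Hessian of $\sigma$ vanishes on each of the open sets above, so $\sigma$ is affine on each. A convex function dominates every affine function with which it agrees on an open set. By continuity, $\sigma$ is then a maximum of finitely many affine functions. This makes $\mathcal U$ a polytope. □

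**Theorem 3.** *Let $\mathcal U$ be a compact convex semialgebraic set that is not a polytope. There is an SOC model over $\mathcal U$ with right-hand-side uncertainty and $\mathcal X=\mathcal X_0$ whose worst-case cost is $\Psi$. This model has no exact linear reformulation of order $D$.*

*Proof.* Take $d_0,d_1$ from Lemma 5. First scale $d_1$ down, and then scale both vectors up, so that $\psi$ is $C^2$ with $\psi''\ge2$ on $[-1,1]$. The function $\theta(t)=\psi(t)-t^2$ is then convex on $[-1,1]$. Its conjugate

$$
\chi(s)=\max_{|t|\le1}\{st-\theta(t)\}
$$

is finite, convex and semialgebraic. Every closed convex semialgebraic subset of the plane has an SOC lift (Scheiderer, 2021, Theorem 0.1), so the epigraph of $\chi$ has one. After passing to a face as in Lemma 1, this lift is strictly feasible. Consider

$$
\Phi(x)=\sup_{\zeta\in\mathcal U}\ \inf_{s,s',y_0}\big\{y_0+s'+\chi(s):\ x+y_0+sw_1-(d_1^\top\zeta)w_1\in\mathcal C,\ \ s'=d_0^\top\zeta\big\}. \tag{12}
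$$

The second stage is strictly feasible for every right-hand side by Lemma 4. Its value is finite, because $\chi\ge-\theta(0)$ and evaluation at $w=0$ bounds $y_0$ from below. So (12) is an SOC model with right-hand-side uncertainty.

For $x\in\mathcal X_0$ and any $\zeta$, equation (5) shows that the second-stage cost is

$$
d_0^\top\zeta+\inf_s\max_{w\in I}\big\{(d_1^\top\zeta-s)w_1-x(w)+\chi(s)\big\}.
$$

The expression in braces is convex in $s$ and concave in $w$, and $I$ is compact. By the minimax theorem and biconjugation, the cost equals

$$
\max_{w\in I}\big\{(d_0+w_1d_1)^\top\zeta-\theta(w_1)-x(w)\big\}. \tag{13}
$$

Maximizing over $\zeta\in\mathcal U$ gives $\Phi(x)=\max_{w\in I}\{\psi(w_1)-\theta(w_1)-x(w)\}=\Psi(x)$. Apply Theorem 1. □

For the unit disc one can take $d_0=(6,0)$ and $d_1=(0,6)$, so that $\psi(t)=6\sqrt{1+t^2}$. If $D$ exceeds the dimension of $\mathcal U$, the excluded reformulations include those that use any number of copies of the cone over $\mathcal U$ itself.

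### 4.3. One recourse problem for all uncertainty sets

The function $\chi$ in (12) depends on $\mathcal U$. We can avoid this by letting the uncertainty multiply here-and-now variables. Let these variables be $x\in\mathbb R^{n_x}$ and the coefficients of two affine functions $a_0,a_1$ of $\zeta$, all unrestricted. Define the SOC model

$$
\Phi_{\mathcal U}(x,a_0,a_1)=\sup_{\zeta\in\mathcal U}\rho\big(x-a_0(\zeta)-a_1(\zeta)w_1\big). \tag{14}
$$

**Theorem 4.** *Let $\mathcal U$ be any nonempty compact convex set. Model (14) has an exact standard linear reformulation if and only if $\mathcal U$ is a polytope. If $\mathcal U$ is definable and not a polytope, then (14) has no exact linear reformulation of order $D$.*

*Proof.* For a polytope, apply Proposition 1.

Suppose next that $\sigma$ is definable and that $\mathcal U$ is not a polytope. Scale the vectors in Lemma 5 so that $\psi''(0)=2$. For $t>0$ choose

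$$
a_0^t(\zeta)=\frac{d_0^\top\zeta-\psi(0)}{t^2},\qquad a_1^t(\zeta)=\frac{d_1^\top\zeta-\psi'(0)}{t}.
$$

For $x\in\mathcal X_0$, equation (5) gives

$$
\Phi_{\mathcal U}(x,a_0^t,a_1^t)=\max_{w\in I}\Big\{\frac{\psi(tw_1)-\psi(0)-\psi'(0)tw_1}{t^2}-x(w)\Big\}.
$$

As $t\to0$, this converges to $\Psi(x)$ uniformly on $\mathcal X_0$. If an exact reformulation of order $D$ existed, its set $\mathcal E$ would have a $(k,m)$-lift by Lemma 2. So would its sections at $(a_0^t,a_1^t)$, with the same $k$ and $m$ for all $t$. This contradicts Theorem 1.

Finally, let $\mathcal U$ be arbitrary, and suppose that an exact standard reformulation exists. Then $\Phi_{\mathcal U}$ is definable, by (2). Taking $x=0$, $a_0(\zeta)=d^\top\zeta$ and $a_1=0$ gives the value $\sigma(d)$, so $\sigma$ is definable. A standard reformulation has order $D$, since $D\ge3$. By the previous paragraph, $\mathcal U$ is a polytope. □

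## 5. Bounds on the size of approximate reformulations

For a disc, a natural remedy is to replace it by the polyhedral approximation of Ben-Tal and Nemirovski (2001) and then to dualize. We show that no SOC reformulation improves the order of the resulting size. The proof compares two measures on product sets, as in the discrepancy method of communication complexity (see, e.g., Hatami et al., 2020).

**Theorem 5.** *Consider model (12) over the unit disc, and let $0<\varepsilon\le1/2$. Every SOC reformulation with error $\varepsilon$, $r$ rows and $m$ cones satisfies*

$$
2^r(m+1)\ge c\,\varepsilon^{-1/28},
$$

*where $c>0$ depends only on the model. There is such a reformulation with $r=O(\log(1/\varepsilon))$ and $m=O(1)$. Hence the least possible value of $r+m$ is $\Theta(\log(1/\varepsilon))$.*

*Proof.* By Ben-Tal and Nemirovski (2001), some set between $\mathcal U$ and $(1+\varepsilon)\mathcal U$ is the projection of a polyhedron with $O(\log(1/\varepsilon))$ variables and inequalities. The cost (13) is Lipschitz in $\zeta$, uniformly in $x$. After rescaling $\varepsilon$ by a constant, Proposition 1 gives the upper bound.

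For the lower bound we may assume that $\varepsilon$ is small. The positive constants $c_i,C_i$ below depend only on the model. We use only parameters with constant $\pi_2,\pi_3$, and regard them as points $p\in\mathbb R^3$. Then $S(p,q)=S(0,q-p)$.

*A sum of squares.* By Lemma 2 and the SOC case of (9), $S+3\varepsilon$ is a sum of $O(2^r(m+1))$ inner products on half-lines or on $\mathbb S^2_+$. Since $\operatorname{tr}(MN)=\|M^{1/2}N^{1/2}\|_F^2$, we get

$$
S(p,q)+3\varepsilon=\sum_{j=1}^{J}g_j(p,q)^2,\qquad g_j=a_j(p)^\top b_j(q),\qquad J\le C_0\,2^r(m+1), \tag{15}
$$

with $a_j,b_j\in\mathbb R^2$. The choices in Lemma 1 can be made semialgebraically here, so these maps are measurable. By the rescaling in Appendix A, applied to $a_ja_j^\top$ and $b_jb_j^\top$, we may assume $|a_j|,|b_j|\le C_1$, where $C_1\ge1$.

*Two measures.* Let $p$ be uniform on a small ball around $0$. Let $t$ be independent of $p$, with a smooth density supported in a small interval around $0$. For small $\nu\ge0$ put

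$$
q=p+\Gamma_0(t)+(0,0,\nu),
$$

and write $\mathbb E_\nu$ for the expectation. The identity $f(\gamma(s)+(0,0,u))=3s^5u^2+u^3$ shows that $S(p,q)\ge c_1\nu^2$, and that $S(p,q)=0$ when $\nu=0$.

The first three derivatives of $\gamma$ are linearly independent for $s\neq0$, and so are those of $\Gamma_0$. The Fourier transform of the law of $\Gamma_0(t)$ is therefore $O(|\xi|^{-1/3})$ (Stein, 1993, Chapter VIII, Theorem 2). Since $|e^{iu}-1|\le2|u|^{1/3}$, Plancherel's theorem gives

$$
\big|\mathbb E_\nu[\alpha(p)\beta(q)]-\mathbb E_0[\alpha(p)\beta(q)]\big|\le C_2\nu^{1/3} \tag{16}
$$

for all measurable complex functions with $|\alpha|,|\beta|\le1$.

*Each square is usually small.* Set $\kappa=\varepsilon^{1/8}$, $\nu=\varepsilon^{3/28}$ and $n=\lceil\kappa^{-2}\rceil$. Fix $j$, and let $\omega$ be the difference of the polar angles of $a_j(p)$ and $b_j(q)$, so that $g_j=|a_j||b_j|\cos\omega$. Define

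$$
Y=\mathbf 1\{|a_j(p)|\ge\kappa\}\ \mathbf 1\{|b_j(q)|\ge\kappa\}\ \big(1-\sin^{2n}\omega\big).
$$

The absolute values of the Fourier coefficients of $\sin^{2n}\omega$ sum to one. Each Fourier mode is a function of $p$ times a function of $q$. So (16) gives $\mathbb E_\nu Y\le\mathbb E_0Y+2C_2\nu^{1/3}$.

Under $\mathbb E_0$ we have $g_j^2\le3\varepsilon$. Since $1-\sin^{2n}\omega\le n\cos^2\omega$, this yields $Y\le3n\varepsilon\kappa^{-4}\le6\varepsilon^{1/4}$.

On the other hand, if $|g_j|\ge C_1^2\kappa$, then $|a_j|$, $|b_j|$ and $|\cos\omega|$ are all at least $\kappa$. In that case $Y\ge1-(1-\kappa^2)^n\ge1/2$. By Markov's inequality, the event $|g_j|\ge C_1^2\kappa$ has probability at most $C_3\varepsilon^{1/28}$ under $\mathbb E_\nu$.

*Conclusion.* If $JC_3\varepsilon^{1/28}\ge1$, we are done. Otherwise some pair $(p,q)$ in the support avoids all $J$ events. At this pair, (15) gives $c_1\nu^2\le JC_1^4\kappa^2$. Since $\nu^2/\kappa^2=\varepsilon^{-1/28}$, the bound follows in this case as well. □

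## 6. Conclusion and future research

For SOC recourse and the standard cones, polytopes are exactly the compact convex uncertainty sets for which an exact linear reformulation with fixed recourse always exists. The other two structural assumptions of de Ruiter et al. (2023) are needed already for one scalar parameter. Both adjustability and nonlinearity contribute to the failure over the disc: static SOC constraints have semidefinite counterparts there, and linear two-stage models are already of the form (2).

These are worst-case statements, and special recourse problems may still admit exact reformulations. Our construction does not decide the case of a convex quadratic objective with linear constraints over a disc. It would also be interesting to extend Theorem 5 to semidefinite constraints. Theorem 1 shows that the size of a lift must then tend to infinity as the error tends to zero, but it gives no rate.

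## A. Appendix: Proof of Lemma 3

We first rescale the factors, following an idea of Briët et al. (2015); see also Fawzi et al. (2015). Suppose that $\operatorname{tr}(M(p)N(q))\le C$ for all $p,q$.

Compress both families to the span of the ranges of the $M(p)$. A finite average of the $M(p)$ is now positive definite, so the $N(q)$ are bounded. Compress again, to the span of the ranges of the $N(q)$. Then the $M(p)$ are bounded as well. Neither step changes the kernel, and if no dimension remains we take zero factors.

Let $\bar M$ maximize the determinant on the closed convex hull of the $M(p)$. Apply a congruence to the $M(p)$, and the dual congruence to the $N(q)$, so that $\bar M$ becomes the identity. The optimality condition for $\log\det$ gives $\operatorname{tr}M(p)\le k$. Also $\operatorname{tr}N(q)=\operatorname{tr}(\bar MN(q))\le C$. Pad with zeros to restore the order $k$.

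Now take a sequence of kernels of type $(k,m)$, all bounded by $C$. Every summand in (3) lies in $[0,C]$. After rescaling, all matrix factors lie in a fixed compact set. By Tychonoff's theorem, a subnet of the tuples $(M,N,S_1,\dots,S_m)$ converges pointwise. Positive semidefiniteness and nonnegativity pass to the limit. So does the rank bound, which is equivalent to the vanishing of all minors of order $D+1$. This proves the first statement.

For the second, choose for each $p$ and $q$ points $p_n$ and $q_n$ of the dense subsets within distance $1/n$. Apply the first statement to the kernels $(p,q)\mapsto S(p_n,q_n)$. □
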